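# Anytime Error Curves of Subgradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Last-iterate theory bounds the error of subgradient descent at one prescribed time. We ask which entire sequences of errors a single run can produce, and answer this up to a universal constant for the standard convex and strongly convex schedules. Divide the error at time $t$ by $\eta_tL^2$ and assign the value zero to time zero. On every time interval, the mean of the resulting curve exceeds its minimum by at most a constant. Conversely, every nonnegative sequence with this property, for a smaller constant, is exactly the curve of a run. Error curves are therefore the functions of bounded lower oscillation from harmonic analysis. One explicit objective in dimension $O(\log n)$ generates all such curves of length $n$. Logarithmic dimension is necessary even for a curve that never exceeds one. As consequences, we determine the sets of times at which one run can lose a logarithm, and we obtain the sharp dimension dependence of the standard anytime schedules.

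## 1 Introduction

Subgradient descent does not decrease the objective at every step, and much is now known about how high one iterate can be. Under the standard decreasing schedules, the error at time $n$ is $O(\eta_nL^2\log n)$ (Shamir and Zhang, 2013). An objective built for the horizon $n$ attains this bound (Harvey et al., 2019). No predetermined anytime schedule recovers the averaged rate in all dimensions (Kornowski and Shamir, 2026; de Feo, 2026).

Finite dimension limits the height of these excursions. Building on Beretta et al. (2026), Dewasurendra (2026) proved a pathwise inequality that gives error $O((r+1)\eta_nL^2)$ on a trajectory of rank $r$. Read backward, this inequality infers the dimension of a problem from a plot of its errors.

That reading suggests an inverse problem. Given a sequence of numbers, is it the sequence of errors of some run? If so, is its height the only feature that costs dimension? Worst-case bounds do not address these questions, because they may use a different run at each time.

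We show that a single inequality decides the first question up to a constant factor, and that the second has a negative answer.

**Contributions.** Put $e_t=(f(x_t)-f^*)/(\eta_tL^2)$ for $t\ge1$, and $e_0=0$. Define

$$\operatorname{osc}(e):=\sup_I\Big\{\frac1{|I|}\sum_{t\in I}e_t-\min_{t\in I}e_t\Big\},\tag{1}$$

where $I$ ranges over finite intervals of indices. Every run has $\operatorname{osc}(e)\le400$. Every nonnegative sequence with $e_0=0$ and $\operatorname{osc}(e)\le2^{-25}$ is produced by a run, with equality at every time. This characterization leads to three further results.

- One run can have $e_t\gtrsim\log t$ at all times in a set if and only if, for some $\varepsilon>0$, the set has $O(n^{1-\varepsilon})$ elements up to $n$. The logarithm can thus be lost at every perfect square, but not at every prime.
- In dimension $d$, the worst value of $e_n$ is $\Theta(\min\{d,\log n\})$ for each standard schedule. This closes the gap between $\log d$ and $d$ left by Liu and Lu (2021) and Dewasurendra (2026). A single infinite run attains order $d$ at a positive fraction of all times.
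- Dimension $2\log_2n+4$ realizes every curve of length $n$ with small oscillation. Some such curves require rank $\Omega(\log n)$ although $e_t\le1$ throughout.

All results concern exact subgradients with unrestricted selection. Section 6 gives the corresponding characterization for constant steps.

## 2 Setting

The domain $\mathcal X$ is a nonempty closed convex subset of $\mathbb R^d$, or of $\ell^2$ when $d=\infty$. The objective $f$ is convex and continuous near $\mathcal X$ and has a minimizer $x^*$ on $\mathcal X$, with value $f^*$. Its subgradients at points of $\mathcal X$ have norm at most $L$. A *run* is a finite or infinite sequence with $x_1\in\mathcal X$ and

$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_tg_t),\qquad g_t\in\partial f(x_t).$$

We consider three *regimes*:

1. $\mathcal X$ has diameter at most $D$, and $\eta_t=D/(L\sqrt t)$.
2. $f$ is $\mu$-strongly convex on $\mathcal X$, and $\eta_t=1/(\mu t)$.
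3. $f$ is $\mu$-strongly convex on $\mathcal X$, and $\eta_t=2/\{\mu(t+1)\}$.

The *error curve* $(e_t)$ is unchanged by rescaling points and values. We therefore take $L=1$, with $D=1$ and $\mu=0$ in the first regime and $\mu=1$ in the others. In every regime,

$$\eta_t\text{ is nonincreasing},\quad t\eta_t\text{ is nondecreasing},\quad t\eta_t^2\le1,\quad\mu t\eta_t\le2.\tag{2}$$

In particular, the steps on $[p,2p]$ lie between $\eta_p/2$ and $\eta_p$. Nonexpansiveness of the projection gives, for $z\in\mathcal X$,

$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2+\eta_t^2-2\eta_t\{f(x_t)-f(z)\}.\tag{3}$$

A *curve* is any nonnegative sequence $e$ with $e_0=0$, indexed by $\{0,\dots,n\}$ or by all nonnegative integers. Time intervals always consist of integers. Define the window minima

$$m(t,\ell):=\min\{e_u:|u-t|<\ell\},$$

so that $m(t,1)=e_t$ and $m(t,\infty)=0$. Doubling $\ell$ at most triples the number of indices in the window. Applying (1) to the larger window gives

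$$m(t,\ell)\le m(t,2\ell)+3\operatorname{osc}(e).\tag{4}$$

A *$\delta$-ladder* with $K\le\infty$ rungs is a list of powers of two $1=\ell_0<\ell_1<\cdots$, with $K$ terms after $\ell_0$, such that

$$m(t,\ell_k)\le m(t,\ell_{k+1})+3\delta\quad\text{for all }t\text{ and }k.\tag{5}$$

When $K$ is finite, this includes $k=K$ with $\ell_{K+1}=\infty$. A ladder records the time scales on which the curve varies. If $\operatorname{osc}(e)\le\delta$, then (4) shows that all powers of two form a $\delta$-ladder. For a curve of length $n$, the first $\lfloor\log_2n\rfloor+1$ rungs suffice.

## 3 A Characterization of Error Curves

**Theorem 1 (Oscillation criterion).** *Let $\delta=2^{-25}$. The following hold in each regime.*

*(a) The error curve of every run, in any dimension, satisfies $\operatorname{osc}(e)\le400$.*

*(b) Let $e$ be a curve with $\operatorname{osc}(e)\le\delta$, and fix a $\delta$-ladder for it with $K\le\infty$ rungs. Then $e$ is exactly the error curve of a run in dimension at most $2K+2$. The domain and objective depend only on the regime and the ladder.*

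Hence an infinite curve is a positive multiple of an error curve if and only if its oscillation is finite. Moreover, one objective in dimension at most $2\log_2n+4$ reproduces the first $n$ errors of every run in every dimension, multiplied by the fixed factor $\delta/400$.

### 3.1 Necessity

We use an elementary fact about running means, proved in Appendix A.

**Lemma 2.** *Let $B_j$ be the weighted mean of the reals $y_1,\dots,y_j$, with positive weights that are all within a factor two of one another. If $2B_j\le y_j+\varepsilon$ for $1\le j\le N$, then $B_j\le\max\{\varepsilon,B_N\}$ for $1\le j\le N$.*

*Proof of Theorem 1(a).* Extend the run indefinitely and write $a_t=f(x_t)-f^*=\eta_te_t$.

*Long intervals.* We have $\Delta_t:=\|x_t-x^*\|^2\le4t\eta_t^2$. In the first regime this follows from the diameter bound. In the others, $\langle g_t,x_t-x^*\rangle\ge\Delta_t$ gives

$$\Delta_t\le1,\qquad\Delta_{t+1}\le(1-2\eta_t)\Delta_t+\eta_t^2.$$

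Since $1/t\le\eta_t\le2/t$, induction from $t=4$ yields $\Delta_t\le4/t\le4t\eta_t^2$.

Sum (3) over $[p,2p)$ with $z=x^*$, and then sum over dyadic $p$. This gives

$$\sum_{t=p}^{2p-1}e_t\le10p,\qquad\sum_{t=0}^qe_t\le20q.\tag{6}$$

If $I=[p,q]$ and $q>2p$, the mean of $e$ on $I$ is therefore at most $40$.

*Short intervals.* Now let $1\le p\le q\le2p$, and let $s$ minimize $e$ on $I$. The comparator $z=x_s$ handles the times from $s$ onward:

$$\sum_{t=s}^q\eta_t(a_t-a_s)\le\frac{\eta_p}2\sum_{t=s}^q\eta_t.\tag{7}$$

For $v<s$, use $z=(x_v+x_s)/2$ and sum (3) over $[v,s)$. The two endpoint distances are equal and cancel. By convexity,

$$\sum_{t=v}^{s-1}\eta_t\Big(a_t-\frac{a_v+a_s}2\Big)\le\frac12\sum_{t=v}^{s-1}\eta_t^2.\tag{8}$$

Suppose $s>p$, and put $u=\lceil s/2\rceil\le p$. By (8), Lemma 2 applies to $y_j=a_{s-j}-a_s$ with weights $\eta_{s-j}$, $N=s-u$ and $\varepsilon=\eta_u$. Since $N\ge u/2$, estimate (6) gives

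$$B_N\le\frac{10u\,\eta_u^2}{N\eta_u/2}\le40\eta_u\le80\eta_p.$$

Thus $B_{s-p}\le80\eta_p$. Together with (7), and also when $s=p$, we obtain

$$\sum_{t\in I}\eta_t(a_t-a_s)\le80\eta_p^2|I|.$$

Finally, $a_t-a_s=\eta_t(e_t-e_s)+(\eta_t-\eta_s)e_s$. By (2), $|\eta_t-\eta_s|\le\eta_p|I|/q$. By (6), $e_s\le20q/|I|$. Hence

$$\sum_{t\in I}\eta_t^2(e_t-e_s)\le100\eta_p^2|I|.$$

Every term is nonnegative and $\eta_t\ge\eta_p/2$, which proves the claim. □

### 3.2 Realization

The construction assigns a narrow planar wedge to each time scale. The iterate can be moved slowly outward along a wedge, storing objective value that later drains away. A scheduling rule makes the stored value follow the target curve to within a constant. One more plane supplies the remainder exactly.

*Proof of Theorem 1(b).*

*Reduction.* Put $G=2^{12}$ and replace $e$ by $G^2e$, so that $\operatorname{osc}(e)\le1/2$. If $e$ has finite length $n$, extend it by

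$$e_t=e_{\varphi(t)},\qquad\varphi(t)=\max\{0,\min\{t,2n-t\}\}.$$

The map $\varphi$ is one-Lipschitz and takes each nonzero value at most twice, so the oscillation at most doubles. The new window minima are $m(\varphi(t),\ell)$. We may thus assume that $e$ is infinite, that $\operatorname{osc}(e)\le1$, and that the given list is a $1$-ladder.

We construct a $\mu$-strongly convex $F$ with subgradients bounded by $G$, a domain of diameter at most $G$, and a run with $F(x_t)-F^*=\eta_te_t$. The objective $f(x)=F(Gx)/G^2$ and the points $x_t/G$ then prove the theorem.

*The objective.* Let $A=2^{10}$. Discard the rungs smaller than $32A$, and renumber the rest as $\ell_1<\ell_2<\cdots$. For $k\ge1$, set

$$T_k=\ell_k/32\ge A,\qquad\gamma_k=T_k^{-1/2},\qquad\alpha_k=\arcsin\gamma_k.$$

Also set $\gamma_0=13$ and $\alpha_0=\pi/2$. Let $W_k\subset\mathbb R^2$ be a closed convex cone of opening angle $\alpha_k$. Let $\mathcal C$ be the cone of square-summable $x=(x^{(0)},x^{(1)},\dots)$ with $x^{(k)}\in W_k$ for all $k$. Define

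$$F(x)=\frac\mu2\|x\|^2+\sum_{k\ge0}\gamma_k\|x^{(k)}\|+2A\operatorname{dist}(x,\mathcal C),\qquad\mathcal X=\{x\in\mathcal C:\|x\|\le14\}.\tag{9}$$

The minimum is $F(0)=0$. Since $\sum_k\gamma_k^2\le170$, the subgradients on $\mathcal X$ have norm at most $14+14+2A\le G$.

We compute projections onto $\mathcal C$, which act separately in each plane. At the end we verify that the projected points have norm at most $14$, so they are also the projections onto $\mathcal X$.

*One step in one wedge.* Each component will lie on a wall of its wedge. Write it as $\rho w$, where $\rho\ge0$ and $w$ is the unit vector along that wall. Let $\nu$ be the inward unit normal to this wall. Subgradients of $F$ include every vector with components

$$(\mu\rho_k+\gamma_k)w_k-\kappa_k\nu_k,\qquad\kappa_k\ge0,\quad\sum_k\kappa_k^2\le(2A)^2,\tag{10}$$

because $(-\kappa_k\nu_k)_k$ belongs to the normal cone of $\mathcal C$.

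Drop the index $k$. Before projection, the updated component is

$$pw+\eta_t\kappa\nu,\qquad p=(1-\mu\eta_t)\rho-\eta_t\gamma.$$

If $\kappa=0$, its projection is $p_+w$. Alternatively, take any $\rho'\ge0$ with $\rho'\cos\alpha\ge p$, and choose

$$\kappa=\frac{\rho'-p\cos\alpha}{\eta_t\sin\alpha}\ge0.\tag{11}$$

The other wall has direction $w'=\cos\alpha\,w+\sin\alpha\,\nu$, and

$$pw+\eta_t\kappa\nu=\rho'w'+\frac{\rho'\cos\alpha-p}{\sin\alpha}\,(\cos\alpha\,\nu-\sin\alpha\,w).$$

The last term is an outward normal at that wall. The projection is therefore $\rho'w'$.

*Two moves.* For $k\ge1$, call $\beta_k(t)=\gamma_k\rho_k(t)/\eta_t$ the *load* of plane $k$. All loads start at zero. In these units, $p$ becomes

$$\Phi:=\frac{\gamma_kp}{\eta_{t+1}}=\frac{\eta_t}{\eta_{t+1}}\Big\{(1-\mu\eta_t)\beta-\frac1{T_k}\Big\}.$$

If $0\le\beta\le7$, then (2) gives $|\Phi-\beta+1/T_k|\le15/t$. For $t\ge32T_k$, it follows that

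$$\beta-\frac3{2T_k}\le\Phi\le\beta-\frac1{2T_k}.\tag{12}$$

We use two moves.

- A *drain* takes $\kappa_k=0$ and changes the load to $\Phi_+$. A zero load stays zero under a drain at any time.
- A *push* changes the load to $\beta'=\beta+A/T_k$. It is allowed only when $t\ge32T_k$ and $\beta<6$.

Loads therefore remain below $7$. To see that a push is feasible, use $\cos\alpha_k\ge1-1/T_k$ to get $\beta'\cos\alpha_k\ge\beta\ge\Phi$. By (11) and (12), it requires

$$\kappa_k=\frac{\eta_{t+1}}{\eta_t}T_k(\beta'-\Phi\cos\alpha_k)\le A+\tfrac32+7.$$

The budget in (10) accommodates one push per step. The next lemma, proved in Appendix B, shows that this is enough however many planes there are.

**Lemma 3 (Scheduling).** *One can push at most one plane at each step, and drain the other planes $k\ge1$, so that $S(t)=\sum_{k\ge1}\beta_k(t)$ satisfies*

$$e_t-147\le S(t)\le(e_t-4)_+\qquad\text{for all }t\ge1.\tag{13}$$

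*The remainder.* A load $\beta_k(t)$ can be positive only if $T_k\le t/32$. These $T_k$ sum to at most $t/16$, so

$$\sum_{k\ge1}\rho_k(t)^2=\eta_t^2\sum_{k\ge1}T_k\beta_k(t)^2\le4t\eta_t^2\le4.\tag{14}$$

The quantity $\zeta_t=\frac\mu{2\eta_t}\sum_{k\ge1}\rho_k(t)^2$ is thus at most $2\mu t\eta_t\le4$, and it vanishes when $S(t)=0$. By (13),

$$\xi_t:=e_t-S(t)-\zeta_t\in[0,147].$$

Define $\rho_0(t)\ge0$ by $13\rho_0(t)+\frac\mu2\rho_0(t)^2=\eta_t\xi_t$, and start plane $0$ on a wall at radius $\rho_0(1)$. Since $\rho_0(t)\le13\eta_t$, this plane always has $p\le0$. Formula (11) with $\alpha_0=\pi/2$ moves it to radius $\rho_0(t+1)$, using $\kappa_0=\rho_0(t+1)/\eta_t\le13$.

The selected vectors satisfy the budget in (10). By (14), $\|x_t\|^2\le169+4<14^2$. Finally,

$$F(x_t)=\eta_t\{S(t)+\zeta_t+\xi_t\}=\eta_te_t.\qquad\square$$

## 4 Bad Times Along One Run

Theorem 1 reduces lower bounds to the construction of sequences with small oscillation. Maximal functions supply these. For a nonnegative sequence $(w_t)_{t\ge0}$, let

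$$\mathsf Mw(t)=\sup_{I\ni t}\frac1{|I|}\sum_{u\in I}w_u.$$

The following is a discrete form of a theorem of Coifman and Rochberg (1980). Appendix A includes a proof.

**Lemma 4.** *Suppose $0<\mathsf Mw(0)<\infty$ and $Q>0$. On every interval, the mean of $\log_+(Q\,\mathsf Mw)$ exceeds its minimum by at most $3$.*

Our first consequence says that exponential integrability is the only restriction on how large the errors can be.

**Corollary 5 (An integral test).** *In each regime, every run satisfies*

$$\#\{1\le t\le n:e_t>1600j\}\le2^{-j}n,\qquad j=0,1,2,\dots\tag{15}$$

*For a nonnegative sequence $(\phi_t)_{t\ge1}$, the following are equivalent.*

1. *For some $c>0$, a run in $\ell^2$ has $e_t\ge c\phi_t$ for every $t\ge1$.*
2. *For some $\theta>0$, $\displaystyle\sup_n\frac1n\sum_{t=1}^n\exp(\theta\phi_t)<\infty$.*

*Proof.* Fix $\lambda\ge0$, and let $J\subseteq[1,n]$ be a maximal interval on which $e>\lambda$. Its left neighbor has value at most $\lambda$. Theorem 1(a), applied to $J$ together with this neighbor, gives

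$$\sum_{t\in J}(e_t-\lambda)\le400(|J|+1)\le800|J|.$$

At most half of $J$ can therefore exceed $\lambda+1600$. Iteration proves (15), which shows that 1 implies 2.

Given 2, put $w_0=1$ and $w_t=\exp(\theta\phi_t)$. Define $v_0=0$ and $v_t=\log\mathsf Mw(t)\ge\theta\phi_t$ for $t\ge1$. Lemma 4 gives $\operatorname{osc}(v)\le3+\log\mathsf Mw(0)<\infty$. Apply Theorem 1(b) to a small multiple of $v$. □

Take $\phi_t=\log t$ on a set $Z$ and $\phi_t=0$ elsewhere. Summing over dyadic intervals shows that condition 2 holds exactly when $|Z\cap[1,n]|=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. On the primes, Chebyshev's estimates show that $\phi_t=\log\log t$ passes the test, while every $\phi$ with $\phi_t/\log\log t\to\infty$ fails it.

Ladders with few rungs give examples in fixed dimension.

**Corollary 6 (Sharp dimension dependence).** *Let $h\ge3$ be an integer. Let $Z$ be a nonempty set of positive integers such that distinct points of $Z\cup\{0\}$ are at least $2^h$ apart. In each regime, some infinite run in $\mathbb R^{2h+2}$ satisfies*

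$$e_t\ge\delta h/15\qquad\text{for every }t\in Z.\tag{16}$$

*Consequently, for $d,n\ge8$, the worst error at time $n$ in dimension $d$ is*

$$\Theta\Big(\frac{DL}{\sqrt n}\min\{d,\log n\}\Big)\quad\text{or}\quad\Theta\Big(\frac{L^2}{\mu n}\min\{d,\log n\}\Big)\tag{17}$$

*in the convex and the two strongly convex regimes, respectively.*

*Proof.* Put $P=2^h$ and $e=\frac\delta3\log_+(\frac P4\,\mathsf M\mathbf 1_Z)$. Suppose $t$ is at distance at least $P/4$ from $Z$. An interval that contains $t$ and $i\ge1$ points of $Z$ has length at least $\max\{P/4,(i-1)P\}\ge iP/4$. Hence $e_t=0$.

In particular, $e_0=0$ and $m(t,P)=0$ for all $t$. Lemma 4 gives $\operatorname{osc}(e)\le\delta$, so $1,2,4,\dots,P$ is a $\delta$-ladder with $h$ rungs. On $Z$ the curve equals $\frac\delta3(h-2)\log2\ge\delta h/15$. Theorem 1(b) proves (16).

For the lower bound in (17), take $Z=\{n\}$ and $h=\min\{\lfloor d/2\rfloor-1,\lfloor\log_2n\rfloor\}$. The bound $e_n=O(\log n)$ follows from (15). Dewasurendra (2026, Corollary 3 and Theorem 6) bounds the error for $n\ge6$ by $(4d+2)DL/\sqrt n$ in the first regime and by $(8d+4)L^2/(\mu n)$ in the other two. □

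Choosing $Z=\{2^h,2\cdot2^h,\dots\}$ gives one run with $e_t=\Omega(d)$ on a set of density $2^{-O(d)}$. By (15), the density must be exponentially small in $d$.

## 5 Rank Counts Time Scales

Write $r_{1,n}=\dim\operatorname{span}\{x_n-x_t:1\le t\le n\}$ for the trajectory rank. Theorem 1(a) and the bound $e_n=O(r_{1,n}+1)$ suggest that small oscillation and bounded height should suffice for realization in bounded dimension. This is false.

**Theorem 7 (A bounded curve of unbounded rank).** *For every $\varepsilon\in(0,1]$, there is an infinite curve $e$ with $0\le e_t\le1$ and $\operatorname{osc}(e)\le\varepsilon$ that has the following property. In each regime, every run whose error curve agrees with $e$ up to time $n$ satisfies*

$$r_{1,n}\ge\frac\varepsilon{40}\log n-1.\tag{18}$$

For $\varepsilon\le\delta$, this curve is realized in $\ell^2$ but in no finite dimension. Its prefixes show that the order $\log n$ in Theorem 1(b) is optimal, and remains so if $\delta$ is replaced by any smaller constant.

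*Proof.* Put $Q=\lceil\exp(3/\varepsilon)\rceil$, $R=2^{12}Q$ and $w_j=R^{2j}$. For $K\ge1$, let $N_K=2Qw_K$ and $p_K=KN_K$. The intervals $[p_K,2p_K)$ are disjoint.

Divide $[p_K,2p_K)$ into $K$ consecutive *epochs* of length $N_K$. Divide epoch $j$ into *periods* of length $2Qw_j$. The *plateau* of a period starting at $s$ is $[s+Qw_j,s+(Q+1)w_j)$. Let $Z$ be the union of all plateaus, and set

$$e=\frac{\log_+(Q\,\mathsf M\mathbf 1_Z)}{\log Q}.$$

In every initial or final segment of a period, $Z$ has density at most $1/Q$. Thus $e$ vanishes at time zero and at the start of every period. It is at most one everywhere and equals one on $Z$. Lemma 4 gives $\operatorname{osc}(e)\le\varepsilon$.

Fix $K$ with $2p_K\le n$, and write $N=N_K$ and $\eta=\eta_{p_K}$. We find $K$ independent displacements among the iterates with indices in $[p_K,2p_K)$.

*Each period has a long chord.* For a period of epoch $j$ starting at $s$, define its chord as $v=x_{s+Qw_j}-x_s$. Here $f(x_s)=f^*$. By (3), each plateau step reduces the squared distance to $x_s$ by at least $\eta_t^2$. Therefore

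$$\|v\|^2\ge\eta^2w_j/4.\tag{19}$$

*Motion along a chord has small total variation.* Let $I\subseteq[p_K,2p_K)$ be an interval and let $s\in I$. Since $e\le1$, inequality (3) bounds every increment of $t\mapsto\|x_t-x_s\|^2$ on $I$ from above by $3\eta^2$. Applying this with the first point of $I$ as comparator also gives $\|x_{\min I}-x_s\|^2\le3\eta^2|I|$. The nonnegative function $t\mapsto\|x_t-x_s\|^2$ thus has total variation at most $9\eta^2|I|$ on $I$.

For $s,s'\in I$, the function $t\mapsto\langle x_t,x_s-x_{s'}\rangle$ is a constant plus half the difference of two such functions. Its total variation is also at most $9\eta^2|I|$.

*Chords at different scales are nearly orthogonal.* Fix $j<k$ and a chord $v_k$ of epoch $k$. Let $I$ be the union of epochs $j$ through $k$, so that $|I|\le2(k-j)N$. The $N/(2Qw_j)$ chords $v$ of epoch $j$ span disjoint time intervals. Hence

$$\sum_v|\langle v,v_k\rangle|\le18\eta^2(k-j)N.$$

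By (19), the mean of $|\cos\angle(v,v_k)|$ over these chords is at most $144Q(k-j)R^{-(k-j)}$.

Choose one chord from each epoch in the order $v_K,v_{K-1},\dots,v_1$. By averaging, $v_j$ can be chosen so that

$$\sum_{k>j}4^{k-j}|\cos\angle(v_j,v_k)|\le144Q\sum_{i\ge1}i(4/R)^i\le\frac{2304Q}R<1.$$

The Gram matrix of the normalized chords then has off-diagonal entries of size at most $4^{-|k-j|}$. It is strictly diagonally dominant, so $r_{1,n}\ge K$.

Take the largest admissible $K$, or $K=0$ if there is none. Then $n<2p_{K+1}\le R^{3(K+1)}$. Since $\log R\le13/\varepsilon$, this proves (18). □

## 6 Discussion

Table 1 compares the results with earlier work on the three standard schedules.

**Table 1:** Normalized errors $e_t$, up to universal constants.

| Question | Earlier work | This paper |
|---|---|---|
| Which curves occur? | Bounds at one time | Bounded lower oscillation |
| When can one run lose $\log t$? | At any one prescribed time | Exactly on polynomially sparse sets |
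| Worst $e_n$ in dimension $d\le n$ | Between $\log d$ and $\min\{d,\log n\}$ | $\min\{d,\log n\}$ |
| What forces rank? | Height of the curve | Also recurring time scales |

**Sources of the ideas.** The inverse question follows Greenbaum et al. (1996), who showed that GMRES can have any nonincreasing convergence curve. Inequality (7) is the comparator estimate of Shamir and Zhang (2013). Beretta et al. (2026) use midpoint comparators to produce obtuse angles. Their lower bound spends two dimensions on each time scale, which inspired our wedges. Writing a function of bounded mean oscillation as a sum of sparse bumps and a bounded remainder is classical (Carleson, 1976; Garnett and Jones, 1978). Here the bumps must also be generated in time order, with one push per step. For that we borrow the shortest-period-first rule of Liu and Layland (1973).

**Constant steps.** Barzilai et al. (2025) showed that objective values form a convex sequence for smooth gradient descent with moderate steps, and observed that this fails without smoothness. Our method describes the failure up to constants. The proof is in Appendix C.

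**Theorem 8.** *Let $\eta_t=\eta$, with no diameter or strong convexity assumption. Every run of length $n\ge2$ satisfies*

$$f(x_t)=\eta L^2(\psi_t+b_t),\qquad1\le t\le n,$$

*where $\psi$ is convex, $0\le\psi_t-\psi_{t+1}\le1$, and $b$ is a curve with $\operatorname{osc}(b)\le5$. Conversely, every such sum with $\psi_t-\psi_{t+1}\le1/2$ and $\operatorname{osc}(b)\le\delta/2$ is produced by a run in dimension at most $2\log_2n+5$.*

**Limits.** The constants $2^{-25}$ and $400$ are far apart, and we do not decide which curves between them occur. The realization uses projections and a time-dependent choice of subgradients at boundary points. We determine the order of the dimension needed for all curves of length $n$, but give no formula for the least dimension of an individual curve. Stochastic oracles are not treated.

## 7 Conclusion

Up to a constant factor, one inequality on interval averages describes every error curve of subgradient descent under the standard anytime schedules. The convex and strongly convex regimes produce the same class. The familiar logarithm is the largest peak that this class permits, and high peaks are exponentially rare along every run. Dimension is needed both for tall peaks and for bounded peaks that recur at many time scales.

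## A Two Lemmas on Averages

*Proof of Lemma 2.* The hypothesis at $j=1$ gives $B_1=y_1\le\varepsilon$. Suppose $B_{j-1}>\varepsilon$ for some $j\le N$. Then $j\ge3$, so

$$B_j=\lambda y_j+(1-\lambda)B_{j-1}\qquad\text{with }0<\lambda\le1/2.$$

Substituting $y_j\ge2B_j-\varepsilon$ gives

$$(1-2\lambda)(B_j-\varepsilon)\ge(1-\lambda)(B_{j-1}-\varepsilon)>0.$$

Thus $\lambda<1/2$ and $B_j\ge B_{j-1}$. Once the means exceed $\varepsilon$, they never decrease. □

*Proof of Lemma 4.* Extending an interval back to zero shows that $\mathsf Mw(t)\le(t+1)\mathsf Mw(0)$. Thus $\mathsf Mw$ is finite, and it is positive because $w$ is not identically zero.

Fix an interval $I$, and let $\sigma=\mathsf Mw(s)$ be the minimum of $\mathsf Mw$ on $I$, where $s\in I$. If an interval $J$ meets $I$ and $|J|\ge|I|$, then $I\cup J$ contains $s$ and has length at most $2|J|$. The mean of $w$ on $J$ is then at most $2\sigma$.

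Let $\lambda\ge6$. Each $t\in I$ with $\mathsf Mw(t)>\lambda\sigma$ lies in an interval on which $w$ has mean above $\lambda\sigma$, and that interval must be shorter than $I$. All these intervals lie in one interval that contains $s$ and has length at most $3|I|$. The total mass of $w$ there is at most $3\sigma|I|$. A minimal subcover covers each point at most twice, so

$$\#\{t\in I:\mathsf Mw(t)>\lambda\sigma\}\le6|I|/\lambda.$$

The mean of $\log(\mathsf Mw/\sigma)$ on $I$ is therefore at most

$$\int_0^\infty\min\{1,6\exp(-y)\}\,dy=1+\log6<3.$$

The map $y\mapsto(y+\log Q)_+$ is nondecreasing and one-Lipschitz, so it preserves this bound. □

## B Proof of the Scheduling Lemma

Write $m_k(t)=m(t,\ell_k)$ and $S_k(t)=\sum_{j\ge k}\beta_j(t)$, so that $S=S_1$. If only finitely many rungs remain, both quantities are zero at the index following the last one. Loads at time zero are taken to be zero.

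Exactly $15$ powers of two are smaller than $32A$. The ladder property therefore gives

$$e_t\le m_1(t)+45,\qquad m_k(t)\le m_{k+1}(t)+3.\tag{20}$$

### B.1 The rule

A *$k$-cell* is an interval $[\tau,\tau+T_k)$, where $\tau\ge0$ is a multiple of $T_k$. We call $\tau+T_k$ its *deadline*. The cell is *marked* if

$$m_k(\tau)-S_{k+1}(\tau)\ge96.\tag{21}$$

At a time $t$ in a marked cell, plane $k$ is *waiting* if $\beta_k<6$ throughout $[\tau,t]$. At every step, push the waiting plane of smallest index, if there is one, and drain the others. A marked cell is *served* if $\beta_k\ge6$ at some time in $[\tau,\tau+T_k]$.

The rule uses only loads that have already been determined. Since $e_0=0$, a marked cell has $\tau\ge\ell_k=32T_k$. Thus every push is allowed, and only finitely many loads are nonzero at any time.

By (12), one step lowers $\beta_j$ by at most $3/(2T_j)$ and raises it by at most $A/T_j$. Also $T_{j+1}\ge2T_j$. For $u\le t$, this gives

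$$S_k(t)\ge S_k(u)-3(t-u)/T_k.\tag{22}$$

If moreover $t-u\le15T_k$, then

$$S_{k+1}(t)-S_{k+1}(u)\le\sum_{i\ge1}\min\{7,15A2^{-i}\}\le85.\tag{23}$$

The bound on the drain rate also shows that

$$\beta_k\ge3\text{ throughout the $k$-cell that follows a served $k$-cell.}\tag{24}$$

### B.2 The load never overshoots

Suppose $S(t)>0$, and let $k$ be the smallest index with $\beta_k(t)>0$. By (12), any $14T_k$ consecutive drains empty plane $k$. It was therefore pushed in a marked cell whose start $\tau$ satisfies $0\le t-\tau\le15T_k<\ell_k$. By (21) and (23),

$$e_t\ge m_k(\tau)\ge S_{k+1}(\tau)+96\ge S_{k+1}(t)+11\ge S(t)+4.$$

This proves the upper bound in (13), whether or not all marked cells are served.

### B.3 Served cells prevent a large deficit

Suppose every marked cell with deadline at most $t$ is served. We show that

$$m_k(t)-S_k(t)\le102\qquad\text{for every }k\ge1.\tag{25}$$

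If $\ell_k>t$, or if $k$ follows the last rung, then $m_k(t)=0$. For the remaining indices, use downward induction. Let $[\tau,\tau+T_k)$ be the $k$-cell just before the one containing $t$.

If this cell is marked, then it is served, and $\beta_k(t)\ge3$ by (24). By (20), the deficit $m_k(t)-S_k(t)$ is at most $m_{k+1}(t)-S_{k+1}(t)$.

Suppose instead that the cell is unmarked. Since $t-\tau<2T_k\le\ell_k/2$, inequality (4) gives

$$m_k(t)\le m(\tau,\ell_k/2)\le m_k(\tau)+3.$$

By (22), $S_k(t)\ge S_{k+1}(t)\ge S_{k+1}(\tau)-3$. The deficit is then less than $96+6$. This proves (25).

### B.4 Every marked cell is served

Suppose not. Among the unserved marked cells, choose one with the earliest deadline, breaking ties by the smallest index. Call it $J=[\tau,\tau+T_k)$. Plane $k$ waits throughout $J$, so every step of $J$ pushes some plane $j\le k$.

During one $j$-cell, drains remove at most $3/2$ from $\beta_j$, and the load stays below $7$. Plane $j$ therefore receives at most $9T_j/A$ pushes in that cell. Let $\Sigma$ be the sum of the lengths of all marked $j$-cells inside $J$, over all $j<k$. Since cells are nested or disjoint,

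$$T_k\le\frac9A(T_k+\Sigma).\tag{26}$$

All these smaller cells are served, by the choice of $J$. Their successors lie in $J'=[\tau,\tau+2T_k)$ and are disjoint for each fixed $j$. By (24),

$$3\Sigma\le\sum_{t\in J'}\{S(t)-S_k(t)\}.$$

Section B.2 gives $S(t)\le e_t$. Estimate (25) is available at time $\tau$, so (22) gives $S_k(t)\ge m_k(\tau)-108$ on $J'$. The window defining $m_k(\tau)$ contains $J'$ and has fewer than $64T_k$ points. Since $\operatorname{osc}(e)\le1$,

$$3\Sigma\le\sum_{t\in J'}\{e_t-m_k(\tau)\}+216T_k\le280T_k.$$

Substitution in (26) yields $A\le9+840$, contradicting $A=1024$.

Thus (25) holds at every time. With (20), it gives $e_t-S(t)\le147$, which completes the proof of Lemma 3. □

## C Constant Steps

We prove Theorem 8, normalizing to $\eta=L=1$.

*Necessity.* Let $a_t=f(x_t)$, and let $t^*$ minimize $a$ on $[1,n]$. Take $\psi$ to be the greatest convex minorant of $a$ on $[1,t^*]$, continued by the constant $a_{t^*}$. Since $|a_{t+1}-a_t|\le1$, the slopes of $\psi$ lie in $[-1,0]$.

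The sequence $b=a-\psi$ is nonnegative, vanishes at $1$ and $t^*$, and satisfies $b_{t+1}-b_t\le2$. Its zeros cut $[1,n]$ into closed pieces, on each of which $\psi$ is affine and nonincreasing. For $[v,v+j]$ inside one piece, subtracting $\psi$ from (8) gives

$$\frac1j\sum_{t=v}^{v+j-1}b_t\le\frac{b_v+b_{v+j}+1}2.$$

The increment bound then gives

$$\frac1j\sum_{t=v+1}^{v+j}b_t\le\frac{b_v+b_{v+j}+5}2.$$

Fix $s$ in a piece. Apply Lemma 2 with $\varepsilon=5$ to $y_j=b_{s-j}-b_s$, and separately to $y_j=b_{s+j}-b_s$, continuing to the zero that ends the piece. There $y_N\le0$, so $B_N\le5/2$. Hence $b-b_s$ has mean at most $5$ on every interval of the piece that is adjacent to $s$. The last piece may have no zero on its right. On that piece $\psi$ is constant, and the comparator $x_s$ gives the forward bound as in (7).

If an interval $I$ contains no zero of $b$, apply this bound on both sides of a minimizer $s\in I$. Otherwise, apply it to each maximal zero-free subinterval of $I$, with $s$ an adjacent zero. Adding $b_0=0$ preserves the bound because $b_1=0$. Thus $\operatorname{osc}(b)\le5$.

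*Sufficiency.* The proof of Theorem 1(b) used $t\eta_t^2\le1$ only to keep the iterates in a ball. It therefore applies to constant steps with $\mu=0$ and $\mathcal X=\mathcal C$. With Lipschitz bound $1/\sqrt2$, it produces the values $b_t$ in dimension at most $2\log_2n+4$.

For the trend, put $\sigma_t=\sqrt{\psi_t-\psi_{t+1}}\le1/\sqrt2$, $y_1=0$ and $y_{t+1}=y_t-\sigma_t$. On the domain $[y_n,y_1]$, use the objective

$$H(y)=\max_{t<n}\{\psi_t+\sigma_t(y-y_t)\}.$$

The $\sigma_t$ are nonincreasing, so $H(y_t)=\psi_t$ for all $t\le n$, and $\sigma_t\in\partial H(y_t)$ for $t<n$. The sum of the two objectives on the product domain is one-Lipschitz and has the required run. □

## D Scope and Earlier Work

- Zamani and Glineur (2025) give exact worst-case errors at a fixed horizon. Harvey et al. (2019) and Liu and Lu (2021) construct runs with a large terminal error. These results do not prescribe an arbitrary curve.
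- Beretta et al. (2026) obtain the sharp dimension dependence for constant steps.
- Dewasurendra (2026) proves the upper bounds in $d$ used in Corollary 6, and a linear lower bound for a staircase schedule. The exact power-law schedules are left open there.
- Kornowski and Shamir (2026) and de Feo (2026) determine the best dimension-free anytime rates over predetermined schedules. The former ask how dense the good stopping times can be when the objective may change with the stopping time. Corollary 5 fixes the run first and does not answer that question.
- Bounded lower oscillation and Lemma 4 are due to Coifman and Rochberg (1980). The passage from an oscillation bound to the tail estimate (15) is an instance of the principle of John and Nirenberg (1961).

To our knowledge, the characterizations in Theorems 1 and 8, the integral test, and the rank obstruction in Theorem 7 are new.
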